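# A Short Proof of the Almost Optimality of the Orthogonal Super Greedy Algorithm for $\mu$-Coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the Lebesgue-type inequality of Shao, Chang, Ye, Zhang and Xing for the orthogonal super greedy algorithm OSGA($s$). The proof yields more than the original statement. For $m\le 1/(18\mu s)$, the error is at most $1.44$ times the best $m$-term error after only $m$ steps, and no lower bound on the coherence $\mu$ is needed. The constant tends to $1$ as $ms\mu\to0$.

**Keywords:** orthogonal super greedy algorithm; coherence; Lebesgue-type inequality; thresholding

**MSC:** 41A65; 41A46

## 1. Introduction

A greedy algorithm builds a sparse approximant by repeatedly selecting the elements of a redundant system that correlate best with the current residual. A Lebesgue-type inequality compares the resulting error with the smallest error attainable with a given number of terms. For incoherent systems, the known proofs of such inequalities with small constants are long. We show that a comparison of coefficients and a counting argument suffice.

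Let $\mathcal H$ be a Hilbert space. A *dictionary* $\mathcal D\subset\mathcal H$ is a set of unit vectors with dense linear span. Its *coherence* is
$$\mu:=\sup\{|\langle g,g'\rangle| : g,g'\in\mathcal D,\ g\ne g'\}.$$
We write $\Sigma_m$ for the set of linear combinations of at most $m$ elements of $\mathcal D$, and put
$$\sigma_m(f):=\inf_{h\in\Sigma_m}\|f-h\|.$$
The following algorithm is due to Liu and Temlyakov [2].

**ORTHOGONAL SUPER GREEDY ALGORITHM (OSGA($s$))**

Fix an integer $s\ge1$. Start from $f_0:=f$ and $\Lambda_0:=\emptyset$. For $n=1,2,\dots$:

1. Choose a set $J_n\subset\mathcal D$ of $s$ elements such that $|\langle f_{n-1},g\rangle|\ge|\langle f_{n-1},g'\rangle|$ for all $g\in J_n$ and $g'\in\mathcal D\setminus J_n$.
2. Put $\Lambda_n:=\Lambda_{n-1}\cup J_n$, and let $G_n$ be the orthogonal projection of $f$ onto $\operatorname{span}\Lambda_n$.
3. Put $f_n:=f-G_n$.

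As usual, the choice in step 1 is assumed to be possible, and ties are broken arbitrarily. The norms $\|f_n\|$ are nonincreasing. The case $s=1$ is the orthogonal greedy algorithm (OGA).

The earliest results concern the OGA. Gilbert, Muthukrishnan and Strauss [3] proved $\|f_m\|\le8m^{1/2}\sigma_m(f)$ for $m$ up to a small multiple of $1/\mu$. Tropp [4] sharpened this to
$$\|f_m\|\le(1+6m)^{1/2}\sigma_m(f)\quad\text{for}\quad m\le\frac1{3\mu}.$$
Later work removed the growing factor by allowing more iterations. Donoho, Elad and Temlyakov [5] obtained the constant $24$ with $\lfloor m\log m\rfloor$ iterations, and Temlyakov and Zheltov [6] obtained the constant $3$ with $m\lfloor2^{\sqrt{\log m}}\rfloor$ iterations, both in shorter ranges of $m$. Livshitz [7] showed that $2m$ iterations are enough.

**Theorem 1** ([7])**.** *For every $f\in\mathcal H$ and $1\le m\le1/(20\mu)$, the OGA satisfies $\|f_{2m}\|\le2.7\,\sigma_m(f)$.*

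A second line of work, begun by Zhang [8], assumes only a restricted isometry or unconditionality property, at the price of a larger multiple of $m$ iterations. See [9,10] for the OGA and [11] for the OSGA.

Shao, Chang, Ye, Zhang and Xing [1] adapted the method of Livshitz to the OSGA (see also [12]). Their main result is the following.

**Theorem 2** ([1, Theorem 4])**.** *For every $f\in\mathcal H$ and $\epsilon>0$, OSGA($s$) satisfies*
$$\|f_{Am}\|\le2.24(1+\epsilon)\sigma_m(f)$$
*for $1\le m\le\frac1{18\mu}$ and $\frac3{100}\le\mu\le\frac1{18}$, with an absolute constant $A\ge2$.*

Taken literally, these restrictions leave only $m=1$, with $s$ arbitrary. The proof in [1] works under the standing assumption $Ams\mu\le1/18$, and the discussion there refers to the range $m\le1/(18\mu s)$. Our result covers all three ranges.

**Theorem 3.** *Let $m,s\ge1$, and suppose that $\delta:=m(s+1)\mu<1/2$. Then, for every $f\in\mathcal H$, OSGA($s$) satisfies*
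$$\|f_m\|\le C(\delta)\,\sigma_m(f),\qquad C(\delta):=\frac1{1-2\delta}\sqrt{\frac{1+\delta}{1-\delta}}.\tag{1}$$

**Corollary 1.** *If $ms\mu\le1/18$, or if $m=1$, then*
$$\|f_n\|\le1.44\,\sigma_m(f)\quad\text{for all } n\ge m.$$
*In particular, Theorem 2 holds in each of the three ranges above, with every $A\ge1$ and with $\epsilon=0$. Theorem 1 also follows.*

**Remark 1.**

1. The proofs in [1,7] follow the residual from step to step. They estimate the changes in its coefficients, the growth of its largest correlation, and its distance from a near-optimal subspace. We need none of these estimates. We run the algorithm first, and then expand $f$ once over the selected elements together with those of a competing approximant. In this fixed expansion, each step picks a nearly largest remaining coefficient.
2. The separate ingredients have precedents. Lemma 1 is standard, cf. [5,7]. The comparison that gives the factor $1-2\delta$ in Lemma 2 was used by Livshitz [13, proof of Lemma 3] for the pure greedy algorithm, and it is related to the exact recovery argument in [4]. The counting in Section 3 is the classical argument for thresholding in greedy bases [14,15]. Our contribution is the reduction of the OSGA to that argument. We have not found this reduction, or the bound (1), in the literature.

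Section 2 contains two lemmas, and Section 3 proves Theorem 3 and Corollary 1. No outside result is used. Section 4 gives two examples on the limits of the result, and Section 5 concludes.

## 2. Preliminary Lemmas

The first lemma says that a small part of the dictionary is almost orthonormal.

**Lemma 1.** *Let $T\subset\mathcal D$ be a finite set with $\mu\,\#T\le\delta$, and let $v=\sum_{g\in T}c_gg$. Then*
$$|\langle v,g\rangle-c_g|\le\delta\max_{g'\in T}|c_{g'}|\qquad(g\in T),\tag{2}$$
$$(1-\delta)\sum_{g\in T}|c_g|^2\le\|v\|^2\le(1+\delta)\sum_{g\in T}|c_g|^2.\tag{3}$$

**Proof.** The identity $\langle v,g\rangle-c_g=\sum_{g'\ne g}c_{g'}\langle g',g\rangle$ gives (2). Expanding $\|v\|^2$ and using the Cauchy–Schwarz inequality gives
$$\Big|\|v\|^2-\sum|c_g|^2\Big|\le\mu\Big(\sum|c_g|\Big)^2\le\delta\sum|c_g|^2.\qquad\square$$

We use only one element from each step of the algorithm. Choose $\varphi_n\in J_n$ with the largest value of $|\langle f_{n-1},\varphi_n\rangle|$. Then
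$$|\langle f_{n-1},\varphi_n\rangle|=\max_{g\in\mathcal D}|\langle f_{n-1},g\rangle|.\tag{4}$$
If $f_{n-1}\ne0$, this maximum is positive, because $\mathcal D$ has dense span. Since $f_{n-1}\perp\Lambda_{n-1}$, we then have $\varphi_n\notin\Lambda_{n-1}$.

**Lemma 2.** *Suppose that $f_{n-1}\ne0$. Let $T$ be a finite set with $\Lambda_n\subset T\subset\mathcal D$ and $\mu\,\#T\le\delta<1/2$. Using the orthogonal projection onto $\operatorname{span}T$, write*
$$f=w+\sum_{g\in T}a_gg,\qquad w\perp T.\tag{5}$$
*Then $|a_{\varphi_n}|\ge(1-2\delta)|a_g|$ for every $g\in T\setminus\Lambda_{n-1}$.*

**Proof.** Since $G_{n-1}\in\operatorname{span}\Lambda_{n-1}$, we have
$$f_{n-1}=w+\sum_{g\in T}c_gg,\qquad\text{with } c_g=a_g\text{ for }g\in T\setminus\Lambda_{n-1}.$$
Let $M:=\max_{g\in T}|c_g|$ be attained at $g^*$. By $w\perp T$, (2) and (4),
$$|c_{\varphi_n}|+\delta M\ \ge\ |\langle f_{n-1},\varphi_n\rangle|\ \ge\ |\langle f_{n-1},g^*\rangle|\ \ge\ M-\delta M.$$
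Thus $|a_{\varphi_n}|=|c_{\varphi_n}|\ge(1-2\delta)M$, and $M\ge|a_g|$ for $g\in T\setminus\Lambda_{n-1}$. $\square$

## 3. Proof of Theorem 3

We may assume that $f_m\ne0$. Then $f_0,\dots,f_{m-1}$ are nonzero, so the set $\Phi:=\{\varphi_1,\dots,\varphi_m\}\subset\Lambda_m$ has exactly $m$ elements.

Let $h\in\operatorname{span}S$, where $S\subset\mathcal D$ and $\#S\le m$. Put $T:=S\cup\Lambda_m$, so that $\mu\,\#T\le\delta$, and expand $f$ as in (5).

Since $\#S\le\#\Phi$, we have
$$\#(S\setminus\Lambda_m)\le\#(S\setminus\Phi)\le\#(\Phi\setminus S).$$
By Lemma 2, $(1-2\delta)|a_g|\le|a_\varphi|$ for all $g\in S\setminus\Lambda_m$ and all $\varphi\in\Phi$. Hence
$$\sum_{g\in S\setminus\Lambda_m}|a_g|^2\le\frac1{(1-2\delta)^2}\sum_{g\in\Phi\setminus S}|a_g|^2.\tag{6}$$

The element $G_m$ is the best approximation to $f$ from $\operatorname{span}\Lambda_m$. Therefore (3) gives
$$\|f_m\|^2\le\Big\|f-\sum_{g\in\Lambda_m}a_gg\Big\|^2\le\|w\|^2+(1+\delta)\sum_{g\in S\setminus\Lambda_m}|a_g|^2.\tag{7}$$
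Subtracting $h$ from (5) changes only the coefficients on $S$. Therefore (3) also gives
$$\|f-h\|^2\ge\|w\|^2+(1-\delta)\sum_{g\in\Phi\setminus S}|a_g|^2.\tag{8}$$

As $C(\delta)\ge1$, inequalities (6)–(8) yield $\|f_m\|^2\le C(\delta)^2\|f-h\|^2$. Taking the infimum over $h\in\Sigma_m$ proves (1). $\square$

**Proof of Corollary 1.** It suffices to treat $n=m$. If $ms\mu\le1/18$, then $\delta\le2ms\mu\le1/9$, and
$$C(\delta)\le C(1/9)=\frac{9\sqrt5}{14}<1.44.$$
If $m=1$, then for any $s$ and $\mu$, (4) gives
$$\|f_1\|^2\le\|f\|^2-|\langle f,\varphi_1\rangle|^2=\inf_{g\in\mathcal D}\big(\|f\|^2-|\langle f,g\rangle|^2\big)=\sigma_1(f)^2.\qquad\square$$

## 4. Examples

For the OGA, the constant in (1) is $1+O(m\mu)$ as $m\mu\to0$. The first example shows that the order of the excess over $1$ is correct.

**Example 1.** Let $s=1$, $m\ge2$ and $t:=1-(m-1)\mu>0$. In $\mathbb R^{2m}$, take unit vectors $\psi_1,\dots,\psi_m$ with pairwise inner products $-\mu$. They exist because the required Gram matrix has the positive eigenvalues $t$ and $1+\mu$. Complete the dictionary with an orthonormal basis $e_1,\dots,e_m$ of their orthogonal complement, and put
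$$f:=\sum_{j=1}^m\psi_j+t\sum_{j=1}^me_j.$$
Every dictionary element has inner product $t$ with $f$, and selecting an $e_j$ leaves the other inner products unchanged. The OGA may therefore select $e_1,\dots,e_m$. Then $\|f_m\|^2=mt$, whereas $\sigma_m(f)^2\le mt^2$. Hence
$$\|f_m\|\ge t^{-1/2}\sigma_m(f)\ge\Big(1+\frac{(m-1)\mu}2\Big)\sigma_m(f).$$

The second example shows that some restriction on $s$ is necessary already for $m=2$, however small $\mu$ is and however many steps are allowed.

**Example 2.** Let $k\ge2$ be even, let $s=k+1$, and let $e_0,e_1,\dots$ be an orthonormal basis of $\mathcal H$. Put $z:=\sum_{i>k}2^{-i}e_i$ and
$$\psi_1:=\frac{e_0}{\sqrt2}+\frac1{\sqrt{2k}}\sum_{i=1}^k(-1)^ie_i,\qquad \psi_2:=z+\sqrt{\frac{1-\|z\|^2}{k}}\sum_{i=1}^ke_i.$$
Then $\psi_1\perp\psi_2$, and the dictionary $\{\psi_1,\psi_2,e_1,e_2,\dots\}$ has coherence at most $k^{-1/2}$.

Let $f:=K\psi_1+\psi_2$. For large $K$, the first step selects $\psi_1,e_1,\dots,e_k$, so $f_1=z$. A residual $\sum_{i\ge j}2^{-i}e_i$ with $j>k$ has inner product $\frac43\,4^{-j}<2^{-j-k}$ with $\psi_2$. The next step thus selects $e_j,\dots,e_{j+k}$ and leaves a residual of the same form. Consequently $f_n\ne0$ for all $n$, although $\sigma_2(f)=0$.

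## 5. Concluding Remarks

The almost optimality of the OSGA follows from one observation: in the single expansion (5), the leading element of each step obeys a weak thresholding rule. This proves the theorem of [1] with $m$ steps in place of $Am$, with $1.44$ in place of $2.24(1+\epsilon)$, and without a lower bound on $\mu$. For the OGA it also shows that the factor $m^{1/2}$ in [3,4] can be replaced by a constant whenever $m\mu\le c$ for a fixed $c<1/4$.

The question of the best constant was raised in [1]. By Theorem 3 and Example 1, the best constant for $m\ge2$ steps of the OGA exceeds $1$ by a quantity of exact order $m\mu$ when $m\mu$ is small. We have not determined its exact value, nor the largest admissible range of $s$.
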